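# Swap Distance to Single-Peaked Domains: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faliszewski, Sornat, Szufa, and Wąs showed that the swap distance from a ranking of $m$ candidates to the rankings single-peaked on a given graph can be computed in time $O(m^2)$ for paths and cycles, and in time $O(km^k)$ for trees with $k$ leaves. They also showed that the decision problem is NP-complete for general graphs. We give a short, self-contained proof of all four claims. It improves the bound for trees to $O(m^k)$ and gives hardness already for split graphs. A separate reduction shows NP-completeness for trees with an unbounded number of leaves.

## 1 Introduction

A structured domain limits the rankings that voters may submit, so it is natural to ask how far a given ranking is from an admissible one. Faliszewski, Sornat, Szufa, and Wąs [2026], henceforth FSSW, turn this question into a measure of the domain itself. Their *outer diversity* is an affine function of the expected swap distance from a random ranking to the domain (see also the follow-up work of Faliszewski et al. [2026]). They estimate it by sampling, which requires computing the distance for one ranking at a time.

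The technical core of their paper is the analysis of this problem for the single-peaked family, in their Theorems 4.3–4.6. We treat these four statements as one main theorem and prove it in the following, slightly stronger, form. We do not revisit their results on other domains.

**Theorem 1.1.** *Let the input consist of a connected graph $G$ on $m\ge 2$ candidates and a ranking $v$ of these candidates.*

1. *If $G$ is a path, then $\mathrm{swap}(\mathrm{SP}(G),v)$ can be computed in time $O(m^2)$.*
2. *If $G$ is a cycle, then it can be computed in time $O(m^2)$.*
3. *If $G$ is a tree with $k$ leaves, then it can be computed in time $O(m^k)$, where the hidden constant does not depend on $k$.*
4. *Given also an integer $d$, deciding if $\mathrm{swap}(\mathrm{SP}(G),v)\le d$ is NP-complete, even if $G$ is a split graph.*

Our contributions are the following:

1. FSSW prove parts 1–3 using three dynamic programs. Each optimizes over complete rankings with a constrained top or bottom segment, and each needs an exchange argument. We *delete* the last-ranked candidate instead. This leaves a smaller instance of the same problem, so a single recurrence, immediate from the definitions, covers all three cases.

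2. For part 4, FSSW use a root, a long padding path, and a further path for every element to be covered, and they balance two kinds of inversions against each other. Our graph is just a clique with repeated copies of edges attached to it, and our lower bound is obtained one candidate at a time.

3. As a complement, we show that the problem remains NP-complete for subdivided stars. Hence, unless P = NP, no algorithm for part 3 is polynomial in both $m$ and $k$. The proof of Theorem 1.1 does not use this result.

Earlier work is credited next to the arguments that it concerns.

## 2 Preliminaries

We write $[\varphi]$ for $1$ if the statement $\varphi$ holds, and for $0$ if it does not. We abbreviate $S\setminus\{x\}$ to $S-x$. Running times refer to the unit-cost RAM model.

### 2.1 Rankings and Distances

Let $C$ be a set of $m$ candidates. A *ranking* $v$ is a linear order on $C$, and $x\succ_v y$ means that $x$ is above $y$. The position of $x$, counted from the top, is $\mathrm{pos}_v(x)$. After tabulating the positions, we can compare two candidates in constant time. The restriction of $v$ to $S\subseteq C$ is $v|_S$.

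An *inversion* between rankings $u$ and $v$ is a pair of candidates that they order differently. The number of inversions, $\mathrm{swap}(u,v)$, is a metric. For a set $D$ of rankings, we put $\mathrm{swap}(D,v)=\min_{u\in D}\mathrm{swap}(u,v)$.

### 2.2 Single-Peaked Domains

Let $G$ be a connected graph with vertex set $C$. A nonempty set $S\subseteq C$ is *connected* if the induced subgraph $G[S]$ is. The domain $\mathrm{SP}(G)$ consists of the rankings whose nonempty prefixes are all connected. Equivalently, every candidate except the top one has a neighbor ranked above it.

Paths give the classic single-peaked domain [Black, 1958], cycles give the domain SPOC [Peters and Lackner, 2020], and trees give the domains of Demange [1982].

A *leaf* of a tree is a vertex of degree at most one. A *split graph* is a graph whose vertices can be partitioned into a clique and an independent set. A *subdivided star* is a tree formed by paths that start at a common center and are otherwise disjoint.

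## 3 Computing the Distance

For a connected set $S$ and a candidate $x\in S$, let

$$A(S)=\mathrm{swap}\big(\mathrm{SP}(G[S]),\,v|_S\big),\qquad B(x,S)=|\{y\in S: x\succ_v y\}|.$$

Both values are $0$ if $S$ is a singleton. Our goal is to compute $A(C)$.

Dynamic programming over feasible subsets is a classic tool for sequencing problems [Held and Karp, 1962; Schrage and Baker, 1978]. For paths, $O(m^3)$ dynamic programs were given by Faliszewski et al. [2014] and Erdélyi et al. [2017]; see also the survey of Elkind et al. [2022]. FSSW obtained their speedup by updating the counts $B$ incrementally, as in (2) below. We use both ideas, and the simplification lies in applying them to induced subinstances.

**Lemma 3.1.** *For every connected set $S$ with $|S|\ge2$, we have*

$$A(S)=\min\{A(S-x)+B(x,S)\;:\;x\in S,\ S-x\text{ is connected}\},\tag{1}$$

$$B(x,S)=B(x,S-y)+[x\succ_v y]\quad\text{for all distinct }x,y\in S.\tag{2}$$

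*Proof.* A ranking of $S$ that ends with $x$ is in $\mathrm{SP}(G[S])$ if and only if $S-x$ is connected and the rest of the ranking is in $\mathrm{SP}(G[S-x])$. However the rest is ordered, $x$ takes part in exactly $B(x,S)$ inversions with respect to $v|_S$. This gives (1), and (2) holds by the definition of $B$. ∎

If $G[S]$ is a tree, then the *record* of $S$ consists of $A(S)$ and the values $B(x,S)$ for the leaves $x$ of this tree. Suppose that $|S|\ge2$. Then $S-x$ is connected exactly when $x$ is a leaf, there are at least two leaves, and each of them remains a leaf when another one is deleted. So, applying (2) with $y$ another leaf, and then applying (1), we get:

> $(*)$ The record of $S$ follows from the records of the sets $S-y$, where $y$ ranges over the leaves of $G[S]$, using $O(1)$ lookups and arithmetic operations per leaf.

It remains to store and count the records.

### 3.1 Paths and Cycles

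*Proof of Theorem 1.1, parts 1 and 2.* Every connected set, except for the whole cycle, induces a path and is specified by its first candidate and its length. There are $O(m^2)$ such sets. We process them by increasing length, spending constant time on each by $(*)$. For the whole cycle, we apply (1) once more, with $m$ terms and with $B(x,C)=m-\mathrm{pos}_v(x)$. ∎

As an illustration, Algorithm 1 carries out this computation for a path in $O(m)$ memory. After step $(i,j)$, the triple $(a_j,\ell,r_j)$ is the record of $S=\{c_i,\dots,c_j\}$, that is, it equals $(A(S),B(c_i,S),B(c_j,S))$.

**Algorithm 1.** Distance from $v$ to the domain single-peaked on the path $c_1,\dots,c_m$.

```
for i = m down to 1:
    a[i] ← 0;  r[i] ← 0;  ℓ ← 0
    for j = i+1 to m:
        if v ranks c_i above c_j then ℓ ← ℓ+1 else r[j] ← r[j]+1
        a[j] ← min(a[j] + ℓ, a[j-1] + r[j])
return a[m]
```

### 3.2 Trees

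*Proof of Theorem 1.1, part 3.* We compute the record of $C$ recursively by $(*)$, storing each record so that it is computed only once.

Deleting a leaf creates at most one new leaf, so every subtree that we reach has at most $k$ leaves. A subtree is the union of the paths between its leaves. It is therefore identified by its *key*, the sorted list of its leaves, padded to length $k$ by repeating the last entry. The keys index an array of $m^k$ pointers to records, which we initialize in time $O(m^k)$.

During the recursion, we maintain the key of the current subtree, and the membership marks and current degrees of the vertices. All degrees in $G$ are at most $k$. Thus, in time $O(k)$ we can delete a leaf, update the key, look up a stored value, and restore the leaf. Each subtree therefore costs $O(k^2)$.

As $k\le m$, the number of keys is at most $\binom{m+k-1}{k}\le (2m)^k/k!$. Since $k^22^k/k!$ is bounded by an absolute constant, the total time is $O(m^k)$. ∎

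In all three cases, storing the minimizers in (1) also yields a closest ranking.

## 4 Hardness of Computing the Distance

The decision problem is in NP, since we can guess a ranking, test its prefixes for connectivity, and count its inversions.

### 4.1 General Graphs

We keep one idea from the reduction of FSSW: the members of a cover must move from the bottom of the vote to its top, each at roughly the same large cost. In our construction, the objects to be covered are listed over and over in cyclic order. They then supply this cost themselves, and no auxiliary candidates are needed.

*Proof of Theorem 1.1, part 4.* We reduce from VERTEX COVER, which is NP-complete [Karp, 1972]. We are given a graph with a set $W$ of $n$ vertices and with edges $e_0,\dots,e_{q-1}$, where $q\ge1$, and an integer $t$ with $1\le t\le n$. We ask if some set of at most $t$ vertices meets every edge. Let

$$s=(t+1)q,\qquad N=(t+1)s+tn+1,\qquad d=t(N+n).$$

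The candidates are the members of $W$ and $x_1,\dots,x_N$, where we call $x_i$ a *copy* of the edge $e_{i\bmod q}$. In $G$, the set $W$ is a clique, and each copy is adjacent exactly to the two endpoints of its edge. So $G$ is a connected split graph of polynomial size. The vote is

$$v:\quad x_1\succ x_2\succ\dots\succ x_N\succ W,$$

with $W$ ordered arbitrarily.

Suppose that there is a vertex cover of size at most $t$, and move it to the top of $v$. Now every candidate except the first has a neighbor above it, so the new ranking is in $\mathrm{SP}(G)$. Each inversion involves a member of the cover, so there are at most $t(N+n)=d$ of them.

Suppose that there is no such cover, and take any $u\in\mathrm{SP}(G)$. We claim that for each $i>s$, candidate $x_i$ forms at least $t+1$ inversions with members of $W\cup\{x_1,\dots,x_{i-1}\}$. This is clear if $u$ ranks $t+1$ members of $W$ above $x_i$. Otherwise, the members of $W$ above $x_i$ miss some edge $e$. This edge has $t+1$ copies among $x_1,\dots,x_s$. All of them are below $x_i$ in $u$, because a copy above $x_i$ would be isolated in the prefix that ends with $x_i$. They are all above $x_i$ in $v$, which proves the claim.

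No inversion is counted for two different values of $i$. Hence

$$\mathrm{swap}(u,v)\ge(t+1)(N-s)=tN+tn+1>d.\qquad∎$$

This completes the proof of Theorem 1.1.

### 4.2 Subdivided Stars

The results of FSSW do not settle the case of trees with many leaves. The closest result that we know is that finding the linear extension of a partial order nearest to a given ranking is NP-hard [Brandenburg et al., 2011].

We reduce from KEMENY SCORE. Given rankings $v_1,\dots,v_n$ and an integer $t\ge 0$, this problem asks if some ranking $w$ satisfies $\sum_i\mathrm{swap}(w,v_i)\le t$. It is NP-complete even for $n=4$ [Dwork et al., 2001; Biedl et al., 2009]. We concatenate the votes, as FSSW do for their 4-alignment domain. There, the definition of the domain forces all blocks to be ordered alike, whereas here the triangle inequality shows that ordering them differently does not help.

**Theorem 4.1.** *Deciding if $\mathrm{swap}(\mathrm{SP}(G),v)\le d$ is NP-complete, even if $G$ is a subdivided star whose paths have at most four edges each.*

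*Proof.* Take an instance of KEMENY SCORE with $n=4$ votes over $p$ candidates. We may assume that $t\le n\binom p2$. Let $K=\binom n2\binom{p+1}2$ and $d=K+t$.

The tree $G$ has a center $r$, with $d$ dummy leaves attached to it. For each original candidate $a$, it also has a path $r,a^n,a^{n-1},\dots,a^1$. *Layer* $i$ consists of the copies $a^i$. The vote $v$ lists $r$, then the dummies, and then layers $1,\dots,n$, with layer $i$ ordered as in $v_i$.

Given a ranking $w$, let $u$ list $r$ and the dummies as $v$ does, followed by the blocks $a^n\succ\dots\succ a^1$ in the order given by $w$. Then $u\in\mathrm{SP}(G)$. Layer $i$ contains $\mathrm{swap}(w,v_i)$ inversions. For $i<j$, the pair $\{a^i,b^j\}$ is an inversion exactly if $b=a$ or $b\succ_w a$, which happens $\binom{p+1}2$ times. Thus $\mathrm{swap}(u,v)=K+\sum_i\mathrm{swap}(w,v_i)$, and yes-instances map to yes-instances.

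Conversely, let $u\in\mathrm{SP}(G)$ satisfy $\mathrm{swap}(u,v)\le d$. A copy at the top of $u$ would form $d+1$ inversions with $r$ and the dummies. So $u$ starts with $r$ or a dummy, and connectivity forces $a^n\succ_u\dots\succ_u a^1$ for every $a$.

Let $u_i$ be the ranking of the original candidates that $u$ induces on layer $i$. For $i<j$, the pair $\{a^i,b^j\}$ is an inversion in each of these cases:

- $b=a$;
- $b\succ_{u_i}a$, since then $b^j\succ_u b^i\succ_u a^i$;
- $b\succ_{u_j}a$, since then $b^j\succ_u a^j\succ_u a^i$.

Together, these cases cover $\binom{p+1}2+\mathrm{swap}(u_i,u_j)$ ordered pairs $(a,b)$. We sum over all $i<j$ and add the inversions within layers. Keeping only those terms $\mathrm{swap}(u_i,u_j)$ that involve $u_1$, we obtain

$$K+t\ \ge\ \mathrm{swap}(u,v)\ \ge\ K+\sum_i\big(\mathrm{swap}(u_1,u_i)+\mathrm{swap}(u_i,v_i)\big)\ \ge\ K+\sum_i\mathrm{swap}(u_1,v_i).$$

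So $w=u_1$ solves the KEMENY SCORE instance. ∎

**Remark 4.1.** The reduction works for every $n\ge2$. As KEMENY SCORE is NP-complete for three votes [Peters, 2026; Madarasi, 2026], paths with at most three edges suffice.

## 5 Conclusions

The classification of FSSW follows from two observations. Removing the last candidate of a single-peaked ranking leaves a single-peaked ranking of a smaller graph. Ranking a copy of an edge high requires either a whole vertex cover above it or overtaking many earlier copies. Theorem 4.1 adds that trees are not tractable in general, unless P = NP. We leave open whether the problem for trees is fixed-parameter tractable with respect to the number of leaves.
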